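# Direct Proofs and Two Corrections for the Reduction Rules of Process Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Process trees are simplified with reduction rules before people read them or algorithms analyse them. Leemans states that a set of eighteen such rules is correct, terminating, confluent, and complete for a class $C$ of trees. In this paper, we show that the last two claims are false as printed, and we give elementary proofs of the first two and of repaired versions of the last two. Termination follows from one recursive weight. Confluence holds for all trees once one rule receives a side condition, and its proof needs no analysis of overlapping rules. For completeness, we read the tree off its language, without the theory of language abstractions on which the original argument rests. This proof covers a class larger than the reduced trees of $C$ and describes exactly how language-equivalent trees of that class can differ.

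## 1 Introduction

A process tree describes a business process by nesting choices, sequences, concurrency and loops. One behaviour can be written as many different trees, and discovery techniques often return needlessly large ones. Reduction rules remove this redundancy by local changes.

The main result of Leemans [1] is that the rules of Section 4 have four properties:

1. *correctness*: no step changes the language;
2. *termination*: there is no infinite sequence of steps;
3. *confluence*: all ways of reducing a tree end in the same tree;
4. *completeness*: reduced trees of a class $C$ (Appendix A) that have the same language are equal.

Our aim is a simpler proof of this result. **The result cannot be proved as printed, because properties 3 and 4 have counterexamples.** We therefore prove properties 1 and 2 in full, and properties 3 and 4 with one repair each. The contributions are:

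- counterexamples to confluence and completeness (Section 5.1);
- a termination proof by a single weight (Section 5.2);
- a confluence proof for all trees under one side condition, and for the unchanged rules on a class that contains $C$ (Section 5.2);
- a self-contained characterisation of language equivalence for reduced trees, which drops five of the six restrictions that $C$ places on interleaved and loop nodes (Section 5.2).

Section 2 discusses earlier work, Section 3 fixes notation and Section 4 lists the rules. Section 5 contains the theorem and its proof, Section 6 compares the proof with the original one, and Section 7 concludes.

## 2 Related Work

The rules come from Leemans' thesis [3] and from Leemans and Fahland [2]. The closest work is their analysis in [1]. It argues termination with five counters, and confluence with a list of overlaps and Newman's lemma. For completeness it invokes Lemma 50 of [2], which belongs to a theory of the footprints that operators leave in the directly-follows graph and in two further abstractions. Our counterexample concerns $C$ as printed in [1], and we make no claim about the classes in [2].

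The plan of recovering first the root operator and then the alphabets of the children is that of the Inductive Miner [4] and of [2]. It also underlies the uniqueness of cograph decompositions [5]. Process discovery has to work from a finite abstraction of a language, whereas a completeness proof may inspect the whole language. This is the source of our simplification. Unique normal forms are also known for attack trees with sequential conjunction [6], which have no loops.

Our tools are standard. The weight is a polynomial interpretation [7, Ch. 5]. Proving uniqueness of normal forms by computing directly on them goes back to van der Waerden [8], and is also the idea of normalisation by evaluation [9]. We regard unique factorisation of languages over disjoint alphabets as folklore and include its proof. No result of these works is assumed below.

## 3 Preliminaries

A *trace* is a finite word of activities, and $\epsilon$ is the empty trace. For a language $L$, the alphabet $\Sigma(L)$ is the set of activities that occur in it. We write $K\parallel L$ for the shuffle of two languages, and $t_X$ for the projection of a trace $t$ onto a set $X$ of activities. We put $L^?=L\cup\{\epsilon\}$ and $L^-=L\setminus\{\epsilon\}$, and write $K\sim L$ if $K^-=L^-$.

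A *process tree* is an activity $a$ with language $\{a\}$, the leaf $\tau$ with language $\{\epsilon\}$, or a node $\oplus(M_1,\dots,M_n)$ with $n\ge1$. With $L_i=\mathcal L(M_i)$, the language of a node is as follows.

| Operator | Language |
|---|---|
| $\times$ | $L_1\cup\dots\cup L_n$ |
| $\to$ | $L_1\cdots L_n$ |
| $\leftrightarrow$ | the union of $L_{\pi(1)}\cdots L_{\pi(n)}$ over all permutations $\pi$ |
| $\land$ | $L_1\parallel\dots\parallel L_n$ |
| $\lor$ | the union of the shuffles of all non-empty subfamilies of $L_1,\dots,L_n$ |
| $\circlearrowleft$ (with $n\ge2$) | $B(RB)^*$, where $B=L_1$ and $R=L_2\cup\dots\cup L_n$ |

The first child of a loop is its *body*, the others are its *redo children*, and $R$ is its *redo language*. Trees are identified up to the order of redo children and of the children of $\times$, $\leftrightarrow$, $\land$ and $\lor$.

Every tree has a trace, and each of its activities occurs in a trace. We write $\Sigma(M)$ for $\Sigma(\mathcal L(M))$. A tree is *nullable* if $\epsilon$ is one of its traces, and *short* if all its traces have length at most one. It is *silent* if its language is $\{\epsilon\}$, that is, if it has no activities. From the definition of $\lor$,

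$$\mathcal L(\lor(M_1,\dots,M_n))^?=L_1^?\parallel\dots\parallel L_n^?,\quad\text{and this node is nullable iff some }M_i\text{ is.}\tag{1}$$

## 4 Reduction Rules for Process Trees

The rules of [1] may be applied to any subtree. Below, $\alpha,\beta,\gamma$ are possibly empty lists of trees. The trees $Q,Q_1,Q_2$ are nullable, $P$ is not silent, and the $S_i$ are short.

| Name | Rule |
|---|---|
| S | $\oplus(M)\Rightarrow M$ for $\oplus\neq{\circlearrowleft}$ |
| $\mathrm A_\times,\mathrm A_\to,\mathrm A_\land,\mathrm A_\lor$ | $\oplus(\alpha,\oplus(\beta),\gamma)\Rightarrow\oplus(\alpha,\beta,\gamma)$ |
| $\mathrm A_{\circlearrowleft b}$ | ${\circlearrowleft}({\circlearrowleft}(M,\alpha),\beta)\Rightarrow{\circlearrowleft}(M,\alpha,\beta)$ |
| $\mathrm A_{\circlearrowleft r}$ | ${\circlearrowleft}(M,\alpha,\times(\beta))\Rightarrow{\circlearrowleft}(M,\alpha,\beta)$ |
| $\mathrm T_\to,\mathrm T_\land,\mathrm T_\leftrightarrow$ | $\oplus(\alpha,\tau,\beta)\Rightarrow\oplus(\alpha,\beta)$, with $\alpha,\beta$ not both empty |
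| $\mathrm T_{\circlearrowleft br}$ | ${\circlearrowleft}(\tau,\tau)\Rightarrow\tau$ |
| $\mathrm T_\times$ | $\times(\alpha,Q,\tau)\Rightarrow\times(\alpha,Q)$ |
| $\mathrm T_{\circlearrowleft r}$ | ${\circlearrowleft}(M,\alpha,Q,\tau)\Rightarrow{\circlearrowleft}(M,\alpha,Q)$ |
| $\mathrm T_\lor$ | $\lor(\alpha,M,\tau)\Rightarrow\times(\tau,\lor(\alpha,M))$ |
| $\mathrm T_{\lor,\times}$ | $\lor(\alpha,\times(\beta,M,\tau))\Rightarrow\times(\tau,\lor(\alpha,\times(\beta,M)))$ |
| $\mathrm T_{\circlearrowleft b}$ | ${\circlearrowleft}(\tau,\alpha,P)\Rightarrow\times(\tau,{\circlearrowleft}(\times(\alpha,P),\tau))$ |
| $\mathrm C_\leftrightarrow$ | ${\leftrightarrow}(S_1,\dots,S_n)\Rightarrow\land(S_1,\dots,S_n)$ |
| $\mathrm C_\lor$ | $\land(\alpha,Q_1,Q_2)\Rightarrow\land(\alpha,\lor(Q_1,Q_2))$ |

We follow the explanatory text of [1] in letting $\mathrm T_\to$ delete a $\tau$ in any position, and in requiring $\lor$ to execute at least one child.

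A tree is *reduced* if no rule applies to it. The only silent reduced tree is $\tau$, since a node whose children are all $\tau$ is reducible. Hence a loop with body $\tau$ and reduced redo children is always reducible, by $\mathrm T_{\circlearrowleft b}$, $\mathrm T_{\circlearrowleft r}$ or $\mathrm T_{\circlearrowleft br}$. Reading the left-hand sides now shows that a tree is reduced exactly if the following hold.

- **(R1)** Every operator node has at least two children. No $\times$, $\to$, $\land$ or $\lor$ node has a child with the same operator.
- **(R2)** A child $\tau$ is either the only nullable child of a $\times$ node or the only nullable redo child of a loop.
- **(R3)** No body is a loop, and no redo child is a $\times$ node.
- **(R4)** No $\lor$ node has a child $\times(\tau,\dots)$. Every $\land$ node has at most one nullable child, and so is not nullable. Every $\leftrightarrow$ node has a child that is not short.

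## 5 Motivation & Analysis

We first show what has to be repaired and state the theorem. Then we prove the four properties in turn.

### 5.1 Motivation

**Confluence fails.** Consider ${\circlearrowleft}({\circlearrowleft}(\tau,a),b)$. Applying $\mathrm A_{\circlearrowleft b}$ and then $\mathrm T_{\circlearrowleft b}$ gives

$$\times(\tau,{\circlearrowleft}(\times(a,b),\tau)).$$

Applying $\mathrm T_{\circlearrowleft b}$ to the inner loop and then S gives

$${\circlearrowleft}(\times(\tau,{\circlearrowleft}(a,\tau)),b).$$

These trees differ, and both satisfy (R1)–(R4). The overlap of these two rules is missing from the list in [1]. We remove it as follows.

**Definition 1 (Guarded rules).** The *guarded rules* are those of Section 4, except that $\mathrm A_{\circlearrowleft b}$ applies only if $M$ is not silent.

**Completeness fails.** The trees

$${\circlearrowleft}(\times(\tau,a),b,c)\qquad\text{and}\qquad{\circlearrowleft}(\times(\tau,a),\lor(b,c))$$

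are reduced and belong to $C$. Both describe the words over $\{a,b,c\}$ without two adjacent $a$'s. The cause is that $B(RB)^*=B(R^+B)^*$ when $\epsilon\in B$, so such a loop depends on $R$ only through $R^+$.

**Definition 2 (Redo exchange).** A *redo exchange* takes a loop with a nullable body and replaces its redo children by others that give the same $R^+$. We write $M\approx N$ if zero or more redo exchanges turn $M$ into $N$. A tree is *tight* if $R\cap R^+R^+=\emptyset$ for each of its loops with a nullable body.

**Definition 3 (Class $D$).** The class $D$ consists of the reduced trees in which no activity labels two leaves and no redo child is nullable.

Every reduced tree of $C$ is in $D$, and $D$ is closed under taking subtrees. The theorem says that the two defects above are the only ones.

**Theorem 1.**

1. The rules preserve language.
2. The rules terminate on every tree.
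3. The guarded rules are confluent on all trees and have the same reduced trees as the original rules. The original rules are confluent on every tree in which no loop with a silent body lies below another loop, and in particular on $C$.
4. For $M,N\in D$, we have $\mathcal L(M)=\mathcal L(N)$ iff $M\approx N$. If both trees are tight, then $\mathcal L(M)=\mathcal L(N)$ iff $M=N$.

### 5.2 Analysis

#### Correctness

**Lemma 1.** No step changes the language.

*Proof.* The semantics is compositional, so it suffices to compare the two sides of each rule. The rules $\mathrm A_\lor$, $\mathrm T_\lor$, $\mathrm T_{\lor,\times}$ and $\mathrm C_\lor$ follow from (1). Rule $\mathrm C_\leftrightarrow$ holds because shuffling words of length at most one just permutes them. Rule $\mathrm T_{\circlearrowleft b}$ is the identity $R^*=\{\epsilon\}\cup RR^*$. Rule $\mathrm A_{\circlearrowleft b}$ is the identity

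$$B(RB)^*\big(R'B(RB)^*\big)^*=B\big((R\cup R')B\big)^*,$$

obtained by cutting a word at its factors from $R'$. The remaining rules express that one-child nodes change nothing, that union, concatenation and shuffle are associative, that $\{\epsilon\}$ is a unit, and that adding $\epsilon$ to a language containing it has no effect. ∎

#### Termination

Define the *weight* of a tree by $w(\tau)=1$, $w(a)=5$ and, for a node whose children weigh $w_1,\dots,w_n$, by this table.

| $\times,\ \to$ | $\lor$ | $\land$ | $\leftrightarrow$ | $\circlearrowleft$ |
|---|---|---|---|---|
| $1+\sum w_i$ | $3\sum w_i$ | $\prod(7w_i)$ | $1+\prod(7w_i)$ | $1+w_1+2\sum_{i\ge2}w_i$ |

**Lemma 2.** Every step lowers the weight, so the rules terminate.

*Proof.* Weights are positive integers. Each expression is strictly increasing in each $w_i$, so we need only consider steps at the root.

- A node outweighs each of its children, and loses weight when a child other than a body is deleted. This covers S, $\mathrm T_{\circlearrowleft br}$, $\mathrm T_\to$, $\mathrm T_\land$, $\mathrm T_\leftrightarrow$, $\mathrm T_\times$ and $\mathrm T_{\circlearrowleft r}$.
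- Each associativity rule removes a summand 1 or 2, or a factor 3 or 7.
- Each of $\mathrm T_\lor$, $\mathrm T_{\lor,\times}$ and $\mathrm C_\leftrightarrow$ lowers the weight by 1.
- $\mathrm C_\lor$ replaces a factor $49q_1q_2$ by $21(q_1+q_2)\le42q_1q_2$, where $q_i=w(Q_i)$.
- $\mathrm T_{\circlearrowleft b}$ turns $2r+2$ into $r+6$, where $r$ is the total weight of the redo children. As $P$ contains an activity, $r\ge5$. ∎

#### Confluence

We let each operator act directly on reduced trees, in such a way that the guarded rules become identities. This needs three pieces of notation.

For $\oplus\in\{\times,\to,\land,\lor\}$, the *flat product* $\oplus[M_1,\dots,M_n]$ is formed by dropping the arguments $\tau$, replacing each argument with root $\oplus$ by its children, and putting $\oplus$ above the resulting list. A list of one tree yields that tree, and the empty list yields $\tau$. Flat products merely concatenate lists, so they are associative with unit $\tau$. (We never apply $\times[\cdots]$ to an argument $\times(\tau,\dots)$.)

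The *core* $\underline M$ of a reduced tree $M$ is $\times[\alpha]$ if $M=\times(\tau,\alpha)$, and is $M$ otherwise. A non-nullable tree is its own core. By (R1) and (R2), every core $K$ is the core of exactly one nullable reduced tree. This is $K$ if $K$ is nullable, and otherwise $K$ with an alternative $\tau$ added. Thus:

$$\text{a reduced tree is determined by its core and by whether it is nullable.}\tag{2}$$

Finally, ${\circlearrowleft}\langle M,N\rangle$ is the loop with body $M$ whose redo children are the children of $N$ if $N$ has root $\times$, and $N$ alone otherwise. The reduced loops are exactly the trees ${\circlearrowleft}\langle M,N\rangle$ with $M,N$ reduced and $M$ neither $\tau$ nor a loop. This representation is unique.

For reduced trees $\vec M=M_1,\dots,M_n$, we now define $f_\oplus(\vec M)$.

- $f_\to(\vec M)={\to}[\vec M]$.
- For $\oplus\in\{\times,\lor\}$, $f_\oplus(\vec M)$ is the reduced tree with core $\oplus[\underline{M_1},\dots,\underline{M_n}]$ that is nullable iff some $M_i$ is.
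- For $\land$, replace each $M_i$ with root $\land$ by its children, and sort the resulting list into non-nullable trees $\vec N$ and nullable trees $\vec Q$. Then $f_\land(\vec M)=\land[\vec N,f_\lor(\tau,\vec Q)]$.
- $f_\leftrightarrow(\vec M)=f_\land(\vec M)$ if all $M_i$ are short or at most one differs from $\tau$. Otherwise it is the $\leftrightarrow$ node over those $M_i$ that differ from $\tau$.
- $f_\circlearrowleft(\vec M)=g(M_1,f_\times(M_2,\dots,M_n))$, where

$$g(M,N)=\begin{cases}{\circlearrowleft}\langle M,N\rangle&\text{if }M\text{ is neither }\tau\text{ nor a loop},\\ {\circlearrowleft}\langle M',f_\times(N',N)\rangle&\text{if }M={\circlearrowleft}\langle M',N'\rangle,\\ f_\times(\tau,g(N,\tau))&\text{if }M=\tau\ne N,\\ \tau&\text{if }M=N=\tau.\end{cases}$$

By (R1)–(R4), $f_\oplus(\vec M)$ is reduced, and it equals $\oplus(\vec M)$ whenever that tree is reduced. By the identities of Lemma 1, it has the language of $\oplus(\vec M)$.

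Let $\mathrm{nf}(M)$ be the result of evaluating an arbitrary tree $M$ from the leaves upwards, with $f_\oplus$ in place of $\oplus$. Then $\mathrm{nf}$ preserves language and fixes every reduced tree.

**Lemma 3.** If $M\Rightarrow M'$ is a guarded step, then $\mathrm{nf}(M)=\mathrm{nf}(M')$.

*Proof.* Side conditions depend only on languages. It therefore suffices to check that each rule is an identity of the operations $f_\oplus$ on reduced arguments.

- S holds because $f_\oplus(M)=M$.
- $f_\to$, $f_\times$ and $f_\lor$ are associative, by (2) and the associativity of flat products. This gives $\mathrm A_\to$, $\mathrm A_\times$, $\mathrm A_\lor$ and $\mathrm A_{\circlearrowleft r}$.
- In each of $\mathrm T_\times$, $\mathrm T_\lor$ and $\mathrm T_{\lor,\times}$, the two sides are nullable and have the same core. The identity for $\mathrm T_\times$ also gives $\mathrm T_{\circlearrowleft r}$.
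- In each of $\mathrm A_\land$, $\mathrm T_\land$ and $\mathrm C_\lor$, the two sides have the same list $\vec N$, as a nullable reduced tree never has root $\land$. The expressions $f_\lor(\tau,\vec Q)$ differ only in bracketing and in further arguments $\tau$, so they are equal too.
- $\mathrm T_\to$, $\mathrm C_\leftrightarrow$, $\mathrm T_{\circlearrowleft b}$ and $\mathrm T_{\circlearrowleft br}$ hold by definition. So does $\mathrm T_\leftrightarrow$, given $\mathrm T_\land$.
- For $M\ne\tau$, the first two cases of $g$ and the associativity of $f_\times$ give $g(g(M,N),N')=g(M,f_\times(N,N'))$. This is the guarded $\mathrm A_{\circlearrowleft b}$. ∎

*Proof of Theorem 1(3).* If an original rule applies to a tree, take a lowest node at which one applies. Its children are reduced, and a reduced loop has a non-silent body, so this step is guarded. Hence both sets of rules have the same reduced trees. By Lemmas 2 and 3, every guarded sequence from $M$ can be extended to a reduced tree $N$, and then $N=\mathrm{nf}(N)=\mathrm{nf}(M)$. This is confluence.

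Now suppose that no loop with a silent body lies below another loop. This holds in $C$, where proper subtrees are reduced. Every step from such a tree is guarded. Every step also keeps the property: it does not change whether a remaining body is silent, it gives no loop ancestor to a subtree that had none, and the loops built by $\mathrm T_{\circlearrowleft b}$ and the guarded $\mathrm A_{\circlearrowleft b}$ have non-silent bodies. So all sequences from such a tree are guarded. ∎

#### Completeness

Our strategy is to recognise the root from the non-empty traces, and then to recover the children. For $\to$, $\land$ and $\lor$, the children come from a prime factorisation.

Let $\odot$ be concatenation or shuffle. A language with a non-empty alphabet is *$\odot$-composite* if it equals $H\odot K$ for languages with disjoint non-empty alphabets, and *$\odot$-prime* otherwise. In every factorisation below, the alphabets are disjoint and non-empty. Each factor is then the projection of the product onto that factor's alphabet.

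**Lemma 4.** Let $\Sigma(L)$ be finite and non-empty.

(a) $L$ has a unique factorisation into $\odot$-primes, up to order in the case of shuffle.

(b) $L^-$ and $L^?$ are not both $\odot$-composite.

*Proof.* (a) Existence follows by induction on $|\Sigma(L)|$. Given two prime factorisations, project the second onto the alphabet of a factor of the first. As that factor is prime, its alphabet lies within a single alphabet of the second. By symmetry the alphabets agree, and hence so do the factors. For concatenation, a trace to which every factor contributes a non-empty word shows their order.

(b) Suppose both are composite. One of the two factors of $L^-$ lacks $\epsilon$. Call its alphabet $X$ and the other alphabet $Y$, so that every trace of $L^-$ has an activity in $X$. Both factors of $L^?$ contain $\epsilon$, so $L^?$ is closed under projection onto their alphabets $U$ and $V$. Choose $y\in Y$, say with $y\in V$.

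Take $s\in L^-$ over $U$, and $t\in L^-$ containing $y$. Concatenating $s_X$ and $t_Y$ in the order of the factors gives a trace of $L^-$. Its projection onto $V$ contains $y$, and thus lies in $L^-$. But this projection has no activity in $X$, a contradiction. ∎

Next we consider loops. A *loop form* of $L$ is a pair $(B,R)$ of languages with disjoint non-empty alphabets, such that $\epsilon\notin R$ and $L\sim B(RB)^*$. Every loop in $D$ has its *own* form, given by its body and its redo language. The following facts are immediate for any loop form.

- **(L1)** If $s,t\in L^-$ and $r\in R$, then $srt\in L$.
- **(L2)** In a trace of $L$, every maximal non-empty block of activities from $\Sigma(B)$ is in $B$. Every such block from $\Sigma(R)$ is in $R^+$, and is in $R$ if $\epsilon\notin B$.
- **(L3)** If $\epsilon\in B$, then $R^+\subseteq L$. Otherwise every non-empty trace begins in $\Sigma(B)$.

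For $M\in D$, let $F(M)$ be the set of activities that are not inside any redo child. If $M\neq\tau$, then $F(M)\neq\emptyset$, because bodies are not silent. Each activity of $F(M)$ can be executed in a run that takes no redo child, while every execution of a redo child emits an activity outside $F(M)$. Therefore:

- **(F)** Every activity of $F(M)$ occurs in a trace over $F(M)$, and no trace over $F(M)$ repeats an activity.

**Lemma 5.** Let $M\in D$ and $L=\mathcal L(M)\sim H\parallel K$, where $H$ and $K$ have disjoint non-empty alphabets $X$ and $Y$. Then $L$ has no loop form.

*Proof.* Note that $s_Xt_Y\in L^?$ for all $s,t\in L^-$. We prove two claims, which together give the lemma.

*Claim 1. If $(B,R)$ is a loop form of $L$, then $\Sigma(R)\cup F(M)$ lies within $X$ or within $Y$.*

Suppose not. Both $\Sigma(R)$ and $F(M)$ are non-empty, so up to symmetry there are $v\in\Sigma(R)\cap X$ and $u\in F(M)\cap Y$. Take $b\in B^-$, and $r\in R$ containing $v$. From $brb\in L$ we get

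$$b_X\,r_X\,b_X\,b_Y\,r_Y\,b_Y\in L.$$

Since $b_Xb_Y\ne\epsilon$, the word $r_X$ is a maximal block here. By (L2), some $r'\in R$ uses only activities of $X$.

Let $t$ be a trace over $F(M)$ that contains $u$. By (L1), $tr't\in L$, and its projection onto $Y$ is $t_Yt_Y$. Hence $t_Xt_Yt_Y\in L$. This trace is over $F(M)$ and repeats $u$, which contradicts (F).

*Claim 2. $F(M)$ meets both $X$ and $Y$.*

We use induction on $M$, which is not a leaf. Suppose first that $M$ is not a loop, so that $F(M)=\bigcup F(M_i)$. If some $\Sigma(M_i)$ meets both $X$ and $Y$, project onto $\Sigma(M_i)$ and apply the induction hypothesis to $M_i$. Otherwise each of $X$ and $Y$ contains the whole alphabet of some non-silent child $M_i$, and with it $F(M_i)$.

If $M$ is a loop with body alphabet $U$, then Claim 1 puts $F(M)$ and all activities outside $U$ on one side. As $F(M)\subseteq U$, the set $U$ meets both sides. The body has the language $L\cap U^*\sim(H\cap U^*)\parallel(K\cap U^*)$ and the same set $F$ as $M$, so the induction hypothesis applies to it. ∎

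A *pattern* of $L$ is a subsequence, not necessarily contiguous, of one of its traces. The digraph $G(L)$ on $\Sigma(L)$ has an edge from $a$ to $b$ if $ab$ is a pattern. A reduced tree is *bare* if it is its own core and is not $\tau$. A bare operator node of $D$ has no silent child, and thus has at least two activities.

**Lemma 6.** Let $M\in D$ be a bare operator node and $L=\mathcal L(M)$. Its root is

- $\times$ iff $G(L)$ is not weakly connected;
- $\to$ iff $G(L)$ is weakly but not strongly connected;
- $\land$ iff $L^-$ is shuffle-composite;
- $\lor$ iff $L^?$ is shuffle-composite;
- $\circlearrowleft$ iff $L$ has a loop form.

In particular, $L^-$ determines the root.

*Proof.* Each of these five operators has the stated property. For $\land$ this uses (R4), and for $\lor$ it uses (1). The last three properties make $G(L)$ strongly connected, and they exclude each other by Lemmas 4(b) and 5. It remains to show that a $\leftrightarrow$ node has none of the five properties.

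Its graph is strongly connected. Moreover, each child contributes a contiguous part of every trace, so

$$aca'\text{ is not a pattern if }a,a'\text{ belong to one child and }c\text{ to another.}\tag{3}$$

This excludes a loop form, for which (L1) makes every word over $\Sigma(L)$ a pattern.

Suppose that $L\sim H\parallel K$ with alphabets $X$ and $Y$. By (R4), some child is not short. Let $A$ be its alphabet.

- If $A$ lies on one side, say $A\subseteq X$, choose a pattern $aa'$ of that child and any $c\in Y$.
- Otherwise choose $c\notin A$, say with $c\in X$, and choose $a\in A\cap X$ and $a'\in A\cap Y$. Then $ac$ is a pattern of $L$, and hence of $H$.

In both cases shuffling produces the pattern $aca'$, which contradicts (3). ∎

**Lemma 7.** Let $M\in D$ be a loop with own form $(B,R)$. Every loop form $(B',R')$ of $\mathcal L(M)$ satisfies $\Sigma(B)\subseteq\Sigma(B')$.

*Proof.* Suppose that $U=\Sigma(B)$ meets $\Sigma(R')$. Keeping only the traces over $U$ gives

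$$B\sim B''(R''B'')^*,\qquad B''=B'\cap U^*,\quad R''=R'\cap U^*.$$

The alphabet of $R''$ is non-empty by assumption. So is that of $B''$, since otherwise $B\sim(R'')^*$ would contain $tt$ for every $t\in B^-$, contradicting (F). Thus $(B'',R'')$ is a loop form of $B$. By Lemma 6, the core of the body is a loop $P$. By (R3) and (R2), the body is $\times(\tau,P)$ and $P$ is not nullable.

In particular $\epsilon\in B$, so we have already proved the lemma for all loops with a non-nullable body. The loop $P$ is one of these. Applying the lemma to $P$ and $(B'',R'')$, and then (L3), shows that every trace of $P$ begins in $\Sigma(B'')$.

Now take $r\in R$ and $r''\in R''$. By (L3), $r\in\mathcal L(M)$. By (L1) for $(B',R')$, also $rr''r\in\mathcal L(M)$. By (L2) for $(B,R)$, we get $r''\in B$. So $r''$ is a trace of $P$ that begins in $\Sigma(R'')$, a contradiction. ∎

*Proof of Theorem 1(4).* Redo exchanges preserve language, as noted in Section 5.1. For the converse, we prove the following by induction on the number of activities:

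> If $M,N\in D$ are bare and $\mathcal L(M)\sim\mathcal L(N)$, then $M\approx N$. If both are tight, then $M=N$.

By passing to cores and using (2), this gives the same conclusion for any two trees of $D$ with equal languages. We use the induction hypothesis in both forms.

If there is one activity, both trees are that leaf. Otherwise they have the same root operator by Lemma 6. Let $M_i$ and $N_j$ denote their children, and let $L=\mathcal L(M)$. In each case we match the children so that the induction hypothesis applies.

*Case $\times$.* The children are bare and are not $\times$ nodes. By Lemma 6, their alphabets are the weak components of $G(L)$. The non-empty traces of a child are the traces of $L^-$ over its component. So the children can be matched with $\mathcal L(M_i)\sim\mathcal L(N_i)$.

*Case $\lor$.* The children are bare and are not $\lor$ nodes. By Lemma 6, (1) is the factorisation of $L^?$ into shuffle-primes. By Lemma 4(a), the children can be matched with $\mathcal L(M_i)\sim\mathcal L(N_i)$.

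*Case $\land$.* Neither tree is nullable, so $L=\mathcal L(N)$. A non-nullable child is bare and is not a $\land$ node, so its language is shuffle-prime by Lemma 6. All prime factors of a nullable child contain $\epsilon$. Hence, in both trees, the non-nullable children give the prime factors of $L$ that lack $\epsilon$. The nullable child, of which there is at most one, gives the product of the other prime factors. So the children can be matched with equal languages.

*Case $\to$.* Both languages are concatenation-composite, so $L=\mathcal L(N)$ by Lemma 4(b). Suppose that the language of a child were concatenation-composite. Its graph would be weakly but not strongly connected, so its core would be a $\to$ node by Lemma 6. By Lemma 4(b), the child and its core would have the same language, and by (2) they would be equal. This contradicts (R1). So all children have prime languages, and Lemma 4(a) matches them in order.

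*Case $\leftrightarrow$.* Suppose that $a$ and $a'$ lie in one child of $N$ but in different children of $M$. Take $c$ in another child of $N$. After exchanging $a$ and $a'$ if necessary, the child $M_i$ containing $a'$ contains neither $a$ nor $c$. The tree $N$ shows that some trace has the pattern $ac$. Delete the contribution of $M_i$ from this trace, and append a trace of $M_i$ containing $a'$. The result is a trace of $M$ with the pattern $aca'$, which contradicts (3) for $N$.

By symmetry, the children of $M$ and $N$ have the same alphabets. As no child is silent, the language of each child is the projection of $L^-$ onto its alphabet.

*Case $\circlearrowleft$.* Let $(B,R)$ and $(B',R')$ be the own forms of $M$ and $N$. Lemma 7, applied in both directions, gives $\Sigma(B)=\Sigma(B')$, and hence $\Sigma(R)=\Sigma(R')=:V$. Keeping only the traces over $\Sigma(B)$ gives $B\sim B'$, and then (L3) gives $B=B'$. So the induction hypothesis applies to the bodies.

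- If $\epsilon\notin B$, fix $b\in B$. By (L2), $R=\{r\in V^+\mid brb\in L\}=R'$.
- If $\epsilon\in B$, then $R^+=L\cap V^+=(R')^+$ by (L2) and (L3). One redo exchange therefore gives $M\approx N$. If both trees are tight, then moreover $R=R^+\setminus R^+R^+=R'$.

Whenever $R=R'$, apply the induction hypothesis to $\times[M_2,M_3,\dots]$ and $\times[N_2,N_3,\dots]$, which are in $D$. Since no redo child is a $\times$ node, this matches the redo children. ∎

Together with Lemmas 1 and 2, this proves Theorem 1. On one class with a purely structural definition, neither repair is needed.

**Corollary 1.** Consider the trees without duplicate activities in which no child of a loop is nullable. Under the original rules, each such tree has a unique reduced form. Two such trees have the same language iff their reduced forms are equal.

*Proof.* The three rules $\mathrm T_{\circlearrowleft b}$, $\mathrm T_{\circlearrowleft r}$ and $\mathrm T_{\circlearrowleft br}$ do not apply in this class, and the other rules preserve it. No body is silent, so Theorem 1(3) applies. The reduced trees of the class are tight members of $D$, so Theorem 1(4) applies. ∎

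## 6 Evaluation

We compare the two arguments by what a reader has to verify.

| Property | Argument in [1] | This paper |
|---|---|---|
| Termination | five counters, combined with powers of a constant that depends on the tree | one weight with fixed coefficients |
| Confluence | overlaps between pairs of rules, and Newman's lemma | one identity per rule |
| Completeness | Lemma 50 of [2] and the abstractions behind it | four elementary lemmas and one induction |
| Restrictions on $\leftrightarrow$ | four | none |
| Restrictions on $\circlearrowleft$ | no $\land$ body, no nullable redo child | no nullable redo child; tightness if equality is wanted |

The weight also closes a gap. The measure of [1], with its parameter $k$, rises from $3+k^4$ to $3+2k^5$ in the step ${\leftrightarrow}(a,b)\Rightarrow\land(a,b)$, so it does not establish termination.

The guard costs little in practice. As the proof of Theorem 1(3) shows, an implementation that always reduces a lowest reducible node obeys the guard automatically, and so computes $\mathrm{nf}$.

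## 7 Conclusion

The reduction rules of [1] are correct and terminating, but as printed they are neither confluent nor complete for $C$. Each failure has a single cause. Confluence is restored by not merging a loop with a silent body into an enclosing loop. Completeness fails only because a loop with a nullable body cannot distinguish redo languages with the same $R^+$. Working with whole languages made the proofs self-contained and removed all restrictions on interleaving.

Trees with duplicate activities or nullable redo children lie outside both $C$ and $D$. We also leave open whether further structural rules can take the place of redo exchanges.

## Appendix A: The Class $C$

The class $C$ of [1] contains all leaves. An operator node belongs to $C$ if its children are reduced members of $C$ with pairwise disjoint alphabets, subject to the following restrictions. Call a tree *separated* if no activity both begins one of its traces and ends one.

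For a $\leftrightarrow$ node:

1. some child is separated;
2. no child is a $\leftrightarrow$ node;
3. no child has the form $\times(\tau,{\leftrightarrow}(\dots))$;
4. every child with root $\land$ or $\lor$ has a separated child.

For a loop:

5. the body is not a $\land$ node;
6. no redo child is nullable.

Of these six restrictions, $D$ keeps only the last.
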